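# Learning Lipschitz Functions via Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that isoperimetry can replace convexity as the assumption that makes Lipschitz functions learnable in high dimension. Polynomially many examples are known to suffice under strongly log-concave inputs. We ask what happens when the input distribution on $\mathbb R^d$ only satisfies a log-Sobolev inequality. If the distribution is known, $d^{O(1)}$ examples suffice at any fixed accuracy. If it is unknown, $e^{\Omega(d)}$ examples are necessary. However, if the Hessian of its negative log-density is also bounded below by a negative constant, $\exp(O(\log^6 d))$ examples suffice. This last class includes the non-log-concave distributions for which Langevin sampling is usually analyzed. Our results concern sample complexity; the learners are not computationally efficient.

## 1 Introduction

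Learning a Lipschitz function on $\mathbb R^d$ generally takes a number of examples exponential in $d$. Recently, Bizeul & Klartag (2025) showed that polynomially many suffice when the inputs are Gaussian, and Bizeul (2026) extended this to every strongly log-concave distribution. In both cases, Lipschitz functions turn out to be close to low-degree polynomials. Unfortunately, log-concavity is a restrictive model of data. It excludes every distribution with two modes.

The theory of sampling has found a way around this restriction. Langevin Monte Carlo converges quickly whenever the target is smooth and satisfies a *log-Sobolev inequality* (LSI), an isoperimetric condition that requires no convexity (Vempala & Wibisono, 2019). Kanade & Mossel (2015) asked, for Markov random fields, whether learnability likewise extends to distributions with rapidly mixing dynamics. The known positive answers of this kind assume considerably more than rapid mixing: the isoperimetric inequality must survive conditioning.

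In this paper, we answer the Euclidean version of the question for Lipschitz functions, at the level of sample complexity (Table 1). An LSI is enough when the input distribution is known. It is not enough when the distribution is unknown. Adding one side of the smoothness assumption used in sampling brings the cost down from exponential to quasi-polynomial.

**Table 1.** Examples needed to learn 1-Lipschitz functions to a small fixed accuracy. Here $V$ is the negative log-density and $\beta$ is a constant.

| Input distribution | Known | Unknown |
|---|---|---|
| Strongly log-concave (prior work) | $d^{O(1)}$ | $d^{O(1)}$ |
| LSI and $\nabla^2V\succeq-\beta I$ | $d^{O(1)}$ (Theorem 1) | $\exp(O(\log^6d))$ (Theorem 2) |
| LSI | $d^{O(1)}$ (Theorem 1) | $e^{\Omega(d)}$ (Theorem 3) |
| Poincaré inequality | $e^{\Omega(d)}$ (Section 3.1) | $e^{\Omega(d)}$ |

Our approach has two limitations. The learners search very large finite classes, and we do not know whether the quasi-polynomial bound can be made polynomial. In exchange, the approach needs neither polynomial approximation nor any control of the distribution conditioned on a very noisy observation.

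## 2 Related Work

**Log-concave inputs.** The closest work is Bizeul & Klartag (2025), who study the entropy of Lipschitz functions and their regression under known and unknown log-concave distributions. Bizeul (2026) proves the Gaussian rate of polynomial approximation for strongly log-concave measures. Lange, Marcussen & Vasilyan (2026) use polynomial approximation to learn robust classifiers and Lipschitz functions agnostically. These methods are efficient, whereas ours covers a larger class of distributions.

**Rapidly mixing inputs.** Kanade & Mossel (2015) proposed using eigenfunctions of a Markov chain as features, under assumptions on its spectrum. Chandrasekaran et al. (2026) obtain low-degree learning on the hypercube when *every pinning* of the distribution satisfies a Poincaré inequality. We also use the low spectrum of a Markov process, and bound its effective dimension using the LSI alone. Counting eigenvalues through hypercontractivity or small-set expansion is an established idea (Wang, 2000; Arora et al., 2010; Milman, 2018).

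**Known and unknown distributions.** Metric entropy characterizes learning under a fixed distribution (Benedek & Itai, 1991), but a uniform entropy bound does not imply learnability over a family of distributions (Dudley et al., 1994). Theorems 1 and 3 exhibit an exponential gap of this kind for a standard class and a standard family.

**Related work involving noise.** Our learner trains on noisy inputs and averages its predictions over the noise. This construction is randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019). We use it because the smoothed input distributions form a small set. We prove this by repeatedly covering a ball with smaller sets, as in the local entropy method of Le Cam (1973).

## 3 Learning under isoperimetry

Let $\mathcal F$ be the set of 1-Lipschitz functions $\mathbb R^d\to[-1,1]$. A learner receives independent copies of $(X,Y)$, where $X\sim\mu$ and $Y\in[-1,1]$ is arbitrary. It *learns to accuracy $\epsilon$* if, with probability at least $2/3$, its output $h$ satisfies
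$$\mathbb E|h(X)-Y|\le\inf_{f\in\mathcal F}\mathbb E|f(X)-Y|+\epsilon .$$
Throughout, $d\ge2$ and $0<\epsilon\le 1/2$. We say that $\mu$ satisfies LSI($C$) if, for smooth $g$,
$$\operatorname{Ent}_\mu(g^2)\le 2C\int|\nabla g|^2\,d\mu .$$
A density $e^{-V}$ has *potential* $V$. It is *$\beta$-semi-log-concave* if $V(x)+\beta|x|^2/2$ is convex. For $\beta\ge1$, let $\mathcal C_\beta$ be the set of $\beta$-semi-log-concave distributions that satisfy LSI(1).

We write $Z$ for an independent standard Gaussian vector, $\mu_s$ for the law of $X+\sqrt sZ$, and $W_2$ for the quadratic Wasserstein distance. The symbol $c_\beta$ denotes a quantity of size $(2\beta)^{O(\beta)}$, which may change between occurrences. Constants in $O(\cdot)$ are absolute.

### 3.1 Learning guarantees

We begin with a known input distribution.

**Theorem 1.** *Let $\mu$ satisfy LSI(1). The 1-Lipschitz functions with $\|f\|_{L^2(\mu)}\le1$ have an $\epsilon$-net in $L^2(\mu)$ whose log-cardinality is at most $(d/\epsilon)^{O(1/\epsilon^2)}$. Hence a learner that knows $\mu$ can learn to accuracy $\epsilon$ from $(d/\epsilon)^{O(1/\epsilon^2)}$ examples.*

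Our main result removes the need to know $\mu$.

**Theorem 2.** *There is a learner which, given only $\beta$ and $\epsilon$, learns to accuracy $\epsilon$ under every $\mu\in\mathcal C_\beta$ from*
$$\exp\!\Big(c_\beta\,\epsilon^{-12}\log^6(d/\epsilon)\Big)$$
*examples. Its output belongs to $\mathcal F$.*

Some comments on these results:

- Theorem 1 requires no density. For example, it covers every 1-Lipschitz image of a standard Gaussian of any dimension.
- The exponent $1/\epsilon^2$ in the entropy bound is optimal up to a constant for fixed $\epsilon$ and large $d$, already for the Gaussian (Bizeul & Klartag, 2025, Theorem 1.5).
- The class $\mathcal C_\beta$ contains every 1-strongly log-concave distribution. It also contains every LSI(1) distribution whose potential has a $\beta$-Lipschitz gradient.
- Both theorems apply to classification. Suppose $Y=\pm1$, and some classifier is correct on the whole ball of radius $r\le1$ around $X$ with probability $1-p$. Its signed distance function, clipped to $[-r,r]$, lies in $\mathcal F$. Learning the labels $rY$ to accuracy $r\epsilon$ and thresholding at a uniform point of $[-r,r]$ gives expected classification error at most $p+\epsilon$.

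The curvature assumption in Theorem 2 cannot be dropped.

**Theorem 3.** *For all large $d$, no learner using at most $e^{d/100}$ examples learns to accuracy $10^{-5}$ under every distribution satisfying LSI(1). This holds even if $X$ is a 1-Lipschitz image of a standard Gaussian and $Y=f(X)$ for some $f\in\mathcal F$.*

Discretizing a ball gives an upper bound of $\exp(O(d\log d))$ at this accuracy, so the exponent is tight up to a logarithm. Theorem 3 also shows that the features behind Theorem 1 must depend on $\mu$. Regression over $N$ fixed features, with clipped predictions, needs $O(N)$ examples at fixed accuracy. In particular, polynomials of degree $o(d)$ cannot approximate $\mathcal F$ under all LSI(1) distributions.

Theorem 2 rests on the following fact. Let $\mathcal C_\beta^0$ consist of those $\nu\in\mathcal C_\beta$ with $\int|x|^2d\nu\le16d$.

**Proposition 1.** *Let $0<s\le1/(4\beta)$ and $0<\tau\le1/2$. The set $\mathcal C_\beta^0$ can be partitioned into at most*
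$$\exp\exp\!\big(c_\beta\, s^{-6}\log^6(d/\tau)\big)$$
*parts so that $W_2(\nu_s,\nu'_s)\le\tau$ whenever $\nu,\nu'$ lie in the same part.*

Full proofs are in Appendices A–C. Here is the idea behind Proposition 1.

*Proof sketch.* Suppose we know a member $\mu$ of the class within distance $D$ of the unknown $\nu$. Add a little noise to both. Run their two Langevin diffusions from the same sample of $\mu$, with the same Brownian path. The first stays at $\mu$. By the LSI, the second comes within a small fraction of $D$ of $\nu$ in constant time.

The difference of the endpoints is a function of the starting point and the path, whose joint law is known and satisfies an LSI. Because of the added noise, both this function and its Jacobian have $L^2$ norm proportional to $D$, with no factor of the dimension. The argument of Theorem 1 therefore describes it to within $D/8$ using few bits. This halves our uncertainty about $\nu$. We repeat $O(\log(d/\tau))$ times, dividing the noise $s$ among the rounds. ∎

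**A Poincaré inequality is not enough.** Take $e^{\Omega(d)}$ unit vectors $v_j$ with pairwise inner products at most $1/2$, and let $\mu$ be uniform on the segments $[0,v_j]$. Since $(g(tv_j)-g(0))^2\le\int_0^1|\nabla g(rv_j)|^2dr$, its Poincaré constant is at most 1. Its support has diameter at most 2, so Lipschitz functions also have subgaussian tails. Yet $f(tv_j)=\pm t/2$ is 1-Lipschitz for every choice of signs, and a learner knows nothing about the signs of segments it has not seen.

### 3.2 Algorithm

Set $s=\epsilon^2/(200\beta)$ and $\tau=\epsilon/20$. The learner of Theorem 2 is as follows.

> **function** LEARN$\big((x_0,y_0),\dots,(x_n,y_n)\big)$
> 1. Translate coordinates so that $x_0=0$.
> 2. From each part in Proposition 1, choose a member $\mu$ and an $(\epsilon/10)$-net of $\mathcal F$ in $L^2(\mu_s)$, contained in $\mathcal F$. Let $\mathcal H$ be the union of these nets.
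> 3. Draw independent standard Gaussians $z_i$. Choose $\hat F\in\mathcal H$ minimizing $\sum_{i=1}^n|\hat F(x_i+\sqrt s z_i)-y_i|$.
> 4. **return** $h(x)=\mathbb E\,\hat F(x+\sqrt sZ)$.

The class $\mathcal H$ does not depend on the data. The Langevin diffusion is used only to bound its size.

## 4 Conclusion

A log-Sobolev inequality gives the class of Lipschitz functions polynomial entropy, as in Gaussian space. It does not let a learner find a net for that class from few examples. A lower bound on curvature does, up to a quasi-polynomial cost. Two questions remain: whether polynomially many examples suffice for $\mathcal C_\beta$, and which parts of $\mathcal C_\beta$ admit efficient learners.

## A Proof of Theorem 1

We use the following standard facts; see Bakry et al. (2014).

**(F1)** LSI($C$) implies $\operatorname{Var}_\mu g\le C\int|\nabla g|^2d\mu$. It is preserved by products. An $L$-Lipschitz image of $\mu$ satisfies LSI($L^2C$), and $\mu_s$ satisfies LSI($C+s$).

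**(F2)** If $V(x)-|x|^2/(2C)$ is convex, then $e^{-V}$ satisfies LSI($C$) (Bakry–Émery).

**(F3)** If $\nu$ satisfies LSI($C$), then $W_2(\rho,\nu)^2\le2C\,\mathrm{KL}(\rho\|\nu)$ for every $\rho$ (Otto & Villani, 2000).

**(F4)** Let $\pi$ have a smooth positive density and satisfy LSI(2). Let $\mathcal L\ge0$ be the self-adjoint operator of the form $\int|\nabla g|^2d\pi$. Then $\|e^{-t\mathcal L}g\|_{L^2(\pi)}\le\|g\|_{L^p(\pi)}$ for $p=1+e^{-t}$ (Gross, 1975).

**(F5)** Let $\nu=e^{-V}$ satisfy LSI(2), where $V$ is smooth with bounded Hessian and $\nabla^2V\succeq-bI$, $b>0$. Let $\rho(t)$ be the law at time $t$ of the diffusion $dx_t=-\nabla V(x_t)dt+\sqrt2\,dB_t$. Then
$$\mathrm{KL}(\rho(t)\|\nu)\le e^{-t}\,\mathrm{KL}(\rho(0)\|\nu),\qquad \mathrm{KL}(\rho(t)\|\nu)\le\frac{b\,W_2(\rho(0),\nu)^2}{2(1-e^{-2bt})}.$$
The second bound is the log-Harnack inequality (Wang, 2010).

Also, an optimal coupling shows that every $L$-Lipschitz $g$ satisfies
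$$\|g\|_{L^2(\mu)}\le\|g\|_{L^2(\nu)}+L\,W_2(\mu,\nu).\tag{1}$$

We first prove a vector-valued entropy bound. Its exponent does not depend on the Lipschitz constant, which matters in Appendix B.

**Lemma 1 (Entropy).** *Let $\pi$ have a smooth positive density on $\mathbb R^\ell$ and satisfy LSI(2). Let $\Lambda\ge1$ and $0<\eta\le1/2$. The $\Lambda$-Lipschitz maps $g:\mathbb R^\ell\to\mathbb R^q$ with*
$$\int|g|^2d\pi\le1,\qquad\int\|\nabla g\|_F^2\,d\pi\le1$$
*can be covered by $\exp\big((\ell q\Lambda/\eta)^{O(1/\eta^2)}\big)$ balls of radius $\eta$ in $L^2(\pi)$.*

*Proof.* Norms are in $L^2(\pi)$, and operators act on maps coordinatewise.

Let $\xi\sim\pi$ have mean $\bar\xi$. By (F1), $\mathbb E|\xi-\bar\xi|^2\le2\ell$ and $\operatorname{Var}|\xi-\bar\xi|^2\le16\ell$. Hence $\mathbb E|\xi-\bar\xi|^4\le20\ell^2$.

Put $a=\eta/(8\Lambda)$ and $R=5\ell/a$. Partition the ball of radius $R$ around $\bar\xi$ into at most $(1+2R/a)^\ell$ cells, each within distance $a$ of a center. Make the complement one more cell, with center $\bar\xi$. There are at most $e^H$ cells, where $1\le H=O(\ell\log(\ell\Lambda/\eta))$.

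The mean squared distance from $\xi$ to its center is at most $a^2+20\ell^2/R^2\le2a^2$. So conditional expectation $\Pi$ onto the partition satisfies
$$\|g-\Pi g\|\le\sqrt2\Lambda a\le\eta/4.\tag{2}$$

Let $\theta=1/H$ and $t=\log H$. The functions $\mathbf 1_A/\sqrt{\pi(A)}$, over cells $A$ of positive measure, form an orthonormal basis of the range of $\Pi$. By (F4) and concavity, the Hilbert–Schmidt norm satisfies
$$\|e^{-t\mathcal L}\Pi\|_{HS}^2\le\sum_A\pi(A)^{\frac{1-\theta}{1+\theta}}\le (e^H)^{\frac{2\theta}{1+\theta}}\le e^2 .$$

Let $Q$ be the spectral projection of $\mathcal L$ onto $[0,\lambda]$, where $\lambda=16/\eta^2$. The spectral theorem gives
$$\|g-Qg\|\le\lambda^{-1/2}=\eta/4,\qquad\|Q\Pi\|_{HS}\le e^{\lambda t}\cdot e=eH^\lambda.\tag{3}$$

Discard the singular values of $Q\Pi$ that are at most $\eta/4$. The resulting operator $\Theta$ has norm at most 1 and rank at most $16e^2H^{2\lambda}/\eta^2$. By (2) and (3),
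$$\|g-\Theta g\|\le\|g-Qg\|+\|Q(g-\Pi g)\|+\|(Q\Pi-\Theta)g\|\le3\eta/4.$$
The maps $\Theta g$ lie in the unit ball of a space of dimension $q\operatorname{rank}\Theta$. This ball has an $(\eta/4)$-net of size $(12/\eta)^{q\operatorname{rank}\Theta}$, which proves the lemma. ∎

**Proof of Theorem 1.** Let $\pi=\mu_s$ with $s=\epsilon^2/(16d)$. It has a smooth positive density, satisfies LSI(2), and has $W_2(\mu,\pi)\le\epsilon/4$.

By (1), Lemma 1 applies to the functions $f/2$. Take $\eta=\epsilon/8$. If $f/2$ and $f'/2$ lie in the same ball, then $\|f-f'\|_{L^2(\pi)}\le\epsilon/2$, and (1) gives $\|f-f'\|_{L^2(\mu)}\le\epsilon$. Choosing one function per ball gives the net.

For learning, choose in this way an $(\epsilon/2)$-net of $\mathcal F$ inside $\mathcal F$, and minimize empirical loss over it. Hoeffding's inequality and a union bound give the stated sample size. ∎

## B Proofs of Proposition 1 and Theorem 2

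**Lemma 2 (Posteriors).** *Let $\rho$ be $a$-semi-log-concave, let $0<u\le1/(2a)$, and put $\kappa=1/(1-au)\le2$. Let $\rho^y$ be the law of $X\sim\rho$ given $X+\sqrt uZ=y$. Then:*

1. *$\rho^y$ satisfies LSI($\kappa u$).*
2. *$W_2(\rho^y,\rho^{y'})\le\kappa|y-y'|$.*
3. *The potential $V$ of $\rho_u$ is smooth and satisfies $-2aI\preceq\nabla^2V\preceq I/u$, with*
$$\nabla V(y)=\frac{y-\operatorname{mean}(\rho^y)}u,\qquad\nabla^2V(y)=\frac Iu-\frac{\operatorname{Cov}(\rho^y)}{u^2}.\tag{4}$$

*Proof.* The potential of $\rho^y$ is $(1/u-a)$-strongly convex, so (F2) gives part 1.

The density of $\rho^{y'}$ relative to $\rho^y$ is proportional to $e^{\langle y'-y,x\rangle/u}$. Applying the LSI to its square root gives $\mathrm{KL}(\rho^{y'}\|\rho^y)\le\kappa|y-y'|^2/(2u)$. Now (F3) gives part 2.

Formula (4) follows by differentiating the Gaussian convolution. By (F1), $0\preceq\operatorname{Cov}(\rho^y)\preceq\kappa uI$. Since $(1-\kappa)/u=-a\kappa$, the Hessian bounds follow. ∎

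Fix $s$ and $\tau$ as in Proposition 1, and set
$$b=2\beta,\qquad m=\lceil\log_2(8\sqrt d/\tau)\rceil,\qquad\Delta=\frac s{2m}.$$
Then $b\Delta\le1/4$ and $\log(d/\tau)\le1/\Delta$. For $0\le u\le s$, let $\mathcal C(u)=\{\nu_u:\nu\in\mathcal C_\beta^0\}$. By (F1) and Lemma 2, every member of $\mathcal C(u)$ satisfies LSI(2) and is $b$-semi-log-concave.

The next lemma shows that nearby distributions have nearby derivatives after smoothing, even in Frobenius norm.

**Lemma 3 (Comparing potentials).** *Let $u+2\Delta\le s$, and let $\mu,\nu\in\mathcal C(u)$ satisfy $W_2(\mu,\nu)\le D$. Let $U$ and $V$ be the potentials of $\mu_{2\Delta}$ and $\nu_{2\Delta}$. There is a 4-Lipschitz function $\omega\ge0$ with $\|\omega\|_{L^2(\mu_{2\Delta})}\le\sqrt2D$ such that, for all $y,y'$,*
$$|\nabla V(y)-\nabla U(y)|\le\omega(y)/\Delta,\tag{5}$$
$$\|\nabla^2V(y')-\nabla^2U(y)\|_F\le3\Delta^{-3/2}\big(\omega(y)+2|y-y'|\big).\tag{6}$$

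*Proof.* Apply Lemma 2 to the priors $\mu_\Delta$ and $\nu_\Delta$, with noise variance $\Delta$. Call the posteriors $\mu^y$ and $\nu^y$, and let $\omega(y)=W_2(\mu^y,\nu^y)$. By part 2 of that lemma, $\omega$ is 4-Lipschitz and
$$W_2(\mu^y,\nu^{y'})\le\omega(y)+2|y-y'|.\tag{7}$$

Convexity of relative entropy, applied along an optimal coupling of $\mu$ and $\nu$, gives $\mathrm{KL}(\mu_\Delta\|\nu_\Delta)\le D^2/(2\Delta)$. The chain rule then gives
$$\int\mathrm{KL}(\mu^y\|\nu^y)\,d\mu_{2\Delta}(y)\le\frac{D^2}{2\Delta}.$$
Since $\nu^y$ satisfies LSI($2\Delta$), (F3) yields $\int\omega^2d\mu_{2\Delta}\le2D^2$.

The means of two distributions differ by at most their $W_2$ distance, so (4) implies (5).

For (6), couple $\mu^y$ and $\nu^{y'}$ optimally and center the two vectors to obtain $S,S'$. With $W=W_2(\mu^y,\nu^{y'})$, we have $\mathbb E|S-S'|^2\le W^2$, and both covariances are at most $2\Delta I$. Write
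$$\operatorname{Cov}S-\operatorname{Cov}S'=\mathbb E[(S-S')S^\top]+\mathbb E[S'(S-S')^\top].$$
For any matrix $M$ with $\|M\|_F=1$,
$$\mathbb E\langle S-S',MS\rangle\le W\sqrt{\operatorname{tr}(M\operatorname{Cov}(S)M^\top)}\le W\sqrt{2\Delta}.$$
The second term is bounded in the same way. Thus the covariances differ by at most $3\sqrt\Delta\,W$ in Frobenius norm. Combining this with (4) and (7) proves (6). ∎

**Lemma 4 (Halving).** *Let $u+2\Delta\le s$, $\mu\in\mathcal C(u)$ and $D\ge\tau$. The set of $\nu\in\mathcal C(u)$ with $W_2(\mu,\nu)\le D$ can be split into $\exp\exp(c_\beta\Delta^{-6})$ parts, within each of which $W_2(\nu_{2\Delta},\nu'_{2\Delta})\le D/2$.*

*Proof.* Fix such a $\nu$ and use the notation of Lemma 3. Both $\nabla^2U$ and $\nabla^2V$ lie between $-bI$ and $I/\Delta$. In particular, both gradients are $(1/\Delta)$-Lipschitz. Set
$$T=1+\log(1024b),\qquad K=3Te^{bT},\qquad A=4K^3\Delta^{-5/2}.$$
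Note that $K=(2\beta)^{O(\beta)}$.

*Step 1: the diffusion.* Draw $x_0\sim\mu_{2\Delta}$ and let
$$x_t=x_0-\int_0^t\nabla V(x_r)\,dr+\sqrt2B_t.\tag{8}$$
We have $W_2(\mu_{2\Delta},\nu_{2\Delta})\le D$. By the second bound in (F5), the law of $x_1$ has relative entropy at most $bD^2$ with respect to $\nu_{2\Delta}$. The first bound in (F5), followed by (F3), gives
$$W_2(\operatorname{law}x_T,\nu_{2\Delta})^2\le4be^{-(T-1)}D^2=(D/16)^2.$$

*Step 2: finitely many random inputs.* Let $N=\lceil256\,Td\,e^{2T/\Delta}/\tau^2\rceil$. Let $\tilde B$ interpolate $B$ linearly on $N$ equal intervals of $[0,T]$, and write its increments as $\sqrt{T/N}\,z_i$. The vector $\xi=(x_0,z_1,\dots,z_N)$ has dimension $\ell=d(N+1)$. Its law $\pi$ has a smooth positive density, satisfies LSI(2), and does not depend on $\nu$.

Let $G_t^\nu(\xi)$ solve (8) with $\tilde B$ in place of $B$. Since $\mathbb E|B_t-\tilde B_t|^2\le dT/(4N)$, Grönwall's inequality gives, for $t\le T$,
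$$\|G_t^\nu-x_t\|_{L^2}\le\sqrt{dT/N}\,e^{T/\Delta}\le D/16.$$
Consequently,
$$W_2(\operatorname{law}G_T^\nu,\nu_{2\Delta})\le D/8.\tag{9}$$

Define $G^\mu_t$ in the same way using $U$. Its diffusion is stationary, so the law of $G_t^\mu$ is within $D/16$ of $\mu_{2\Delta}$. By (1) and Lemma 3,
$$\|\omega(G_t^\mu)\|_{L^2(\pi)}\le\sqrt2D+D/4\le2D.\tag{10}$$

*Step 3: counting.* Put $\delta_t=G_t^\nu-G_t^\mu$. We show in Section B.1 that $\delta_T$ is $2K$-Lipschitz and that
$$\int|\delta_T|^2d\pi\le(AD)^2,\qquad\int\|\nabla\delta_T\|_F^2\,d\pi\le(AD)^2.\tag{11}$$
Apply Lemma 1 to the maps $\delta_T/(AD)$, with $q=d$, $\Lambda=1/\tau$ and $\eta=1/(8A)$. Assign each $\nu$ to a ball containing its map.

If $\nu$ and $\nu'$ share a ball, then $\|G_T^\nu-G_T^{\nu'}\|_{L^2(\pi)}\le D/4$. By (9),
$$W_2(\nu_{2\Delta},\nu'_{2\Delta})\le D/8+D/4+D/8=D/2.$$
Finally, $\log(\ell dA/\tau)=O(T/\Delta)$. The double logarithm of the number of balls is therefore $O(A^2T/\Delta)\le c_\beta\Delta^{-6}$. ∎

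**Proof of Proposition 1.** We construct partitions of $\mathcal C_\beta^0$ such that, at stage $j$, the measures $\nu_{2j\Delta}$ from any one part have $W_2$-diameter at most $D_j=8\sqrt d\,2^{-j}$.

At stage 0, one part suffices by the second moment bound. For $j<m$ we have $D_j>\tau$. We refine each part by Lemma 4, taking $u=2j\Delta$ and letting $\mu$ be the smoothing of any one of its members.

At stage $m$, the noise variance is $s$ and the diameters are at most $\tau$. The logarithm of the number of parts is at most $m\exp(c_\beta\Delta^{-6})$. Since $1/\Delta=O(\log(d/\tau)/s)$, the result follows. ∎

**Proof of Theorem 2.** By (F1) and Markov's inequality, with probability at least $14/15$ the point $x_0$ has squared distance at most $15d$ from the mean. The translated input law $\nu$ then belongs to $\mathcal C_\beta^0$. Condition on such an $x_0$.

Fix $f\in\mathcal F$. Put $\tilde X=X+\sqrt sZ$ and $F_0(y)=\mathbb E[f(X)\mid\tilde X=y]$. By Lemma 2 and (F1), $F_0$ is $(1-\beta s)^{-1}$-Lipschitz and
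$$\mathbb E\big(f(X)-F_0(\tilde X)\big)^2\le2s.$$
Hence $F=(1-\beta s)F_0$ belongs to $\mathcal F$, and
$$\mathbb E|F(\tilde X)-f(X)|\le\sqrt{2s}+\beta s\le\epsilon/5.$$

Let $\mu$ be the chosen member of the part containing $\nu$. Some $F'\in\mathcal H$ has $\|F-F'\|_{L^2(\mu_s)}\le\epsilon/10$. By (1), $\|F-F'\|_{L^2(\nu_s)}\le\epsilon/10+2\tau=\epsilon/5$. Since $f$ was arbitrary,
$$\min_{F'\in\mathcal H}\mathbb E|F'(\tilde X)-Y|\le\inf_{f\in\mathcal F}\mathbb E|f(X)-Y|+2\epsilon/5.$$

With $n=O(\epsilon^{-2}\log(2|\mathcal H|))$, Hoeffding's inequality makes all empirical losses accurate to $\epsilon/4$ with probability at least $9/10$. Then $\hat F$ is within $\epsilon/2$ of this minimum. Jensen's inequality gives $\mathbb E|h(X)-Y|\le\mathbb E|\hat F(\tilde X)-Y|$, so $h$ has accuracy $\epsilon$. It lies in $\mathcal F$ because it is an average of translates of $\hat F$.

Proposition 1 bounds the number of nets, and Lemma 1 bounds the size of each. Together they give $\log|\mathcal H|\le\exp(c_\beta\epsilon^{-12}\log^6(d/\epsilon))$. ∎

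### B.1 Deferred estimates

We use one form of Grönwall's inequality. If $\dot v_t=-M_tv_t+e_t$, with $M_t$ symmetric and $M_t\succeq-bI$, then for $t\le T$,
$$|v_t|\le e^{bT}\Big(|v_0|+\int_0^T|e_r|\,dr\Big).\tag{12}$$
This also holds for matrices in Frobenius norm.

**Claim.** *The maps $G_t^\mu$ and $G_t^\nu$ are $K$-Lipschitz.*

*Proof.* Differentiate in a unit direction $(\zeta_0,\dots,\zeta_N)$. The derivative solves an equation of the above form, with $M_t$ the Hessian of the potential. Its initial value is $\zeta_0$, and its forcing on the $i$th interval is $\sqrt{2N/T}\,\zeta_i$. By (12) and Cauchy–Schwarz, its norm is at most $e^{bT}\sqrt{1+2T}\le K$. ∎

**Claim.** *$\|\delta_t\|_{L^2(\pi)}\le KD/\Delta\le AD$ for $t\le T$.*

*Proof.* We have $\delta_0=0$ and
$$\dot\delta_t=-M_t\delta_t-(\nabla V-\nabla U)(G_t^\mu),$$
where $M_t$ is the average of $\nabla^2V$ on the segment from $G_t^\mu$ to $G_t^\nu$. By (12), (5) and (10), $\|\delta_t\|_{L^2(\pi)}\le2Te^{bT}D/\Delta$. ∎

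**Claim.** *$\int\|\nabla\delta_T\|_F^2\,d\pi\le(AD)^2$.*

*Proof.* The noise terms cancel when we subtract the equations for the two Jacobians. Thus $\nabla\delta_0=0$ and
$$\tfrac d{dt}\nabla\delta_t=-\nabla^2V(G_t^\nu)\nabla\delta_t-\big[\nabla^2V(G_t^\nu)-\nabla^2U(G_t^\mu)\big]\nabla G_t^\mu .$$
By (6) and the first claim, the last term has Frobenius norm at most $3K\Delta^{-3/2}(\omega(G_t^\mu)+2|\delta_t|)$. By (12), (10) and the second claim,
$$\Big(\int\|\nabla\delta_T\|_F^2\,d\pi\Big)^{1/2}\le Te^{bT}\cdot3K\Delta^{-3/2}\Big(2D+\frac{2KD}\Delta\Big)\le4K^3\Delta^{-5/2}D.$$
This completes the proof of (11). ∎

## C Proof of Theorem 3

The hard distribution is a ribbon that twists unpredictably. The label records which side of the center line a point lies on.

**A random field.** Let $k=\lfloor d/2\rfloor$. Let $\Psi:\mathbb R^k\to\mathbb R^k$ have independent coordinates, each a centered Gaussian field with covariance $k^{-1}e^{-|w-w'|^2/2}$. This field is stationary and has smooth sample paths. Call $w$ *good* if $|\Psi(w)|\le2$ and $\|\nabla\Psi\|_{op}\le8$ throughout the unit ball around $w$.

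**Claim.** *Each fixed $w$ is good with probability at least $1-2e^{-k/2}$.*

*Proof.* Take $w=0$. Gaussian concentration gives $\mathbb P(|\Psi(0)|>2)\le e^{-k/2}$.

For $|x|\le1$ and unit vectors $a,c$, let $\Gamma(x,a,c)=\langle c,\nabla\Psi(x)a\rangle$. Differentiating the covariance gives
$$\mathbb E(\partial_a\Psi_i)^2=|a|^2/k,\qquad\mathbb E(\partial_v\partial_a\Psi_i)^2\le3|v|^2|a|^2/k.$$
So $\Gamma$ has variance $1/k$, and its increments have standard deviation at most
$$k^{-1/2}\big(\sqrt3|x-x'|+|a-a'|+|c-c'|\big)\le\sqrt{5/k}\;|(x,a,c)-(x',a',c')|.$$
Sudakov–Fernique comparison with a linear process gives $\mathbb E\sup\Gamma\le3\sqrt5<7$. The Borell–TIS inequality then gives $\mathbb P(\sup\Gamma>8)\le e^{-k/2}$. ∎

**The learning problem.** Fix a realization of $\Psi$. It is 8-Lipschitz on its good points: use the gradient bound for pairs at distance at most 1, and the bound $|\Psi|\le2$ for other pairs. By Kirszbraun's theorem and projection onto a ball, it agrees on the good points with an 8-Lipschitz map $\psi$ satisfying $|\psi|\le2$.

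Let $\chi$ clip to $[-1,1]$. For standard Gaussian $(t,w)\in\mathbb R\times\mathbb R^k$, define
$$X=\frac1{10}\big(w,\ \chi(t)\psi(w)\big),\qquad Y=\frac{\chi(t)|\psi(w)|^2}{200},\tag{13}$$
padding $X$ with a zero if $d$ is odd.

The map $(t,w)\mapsto X$ has Lipschitz constant at most $\sqrt{2^2+9^2}/10<1$, so $X$ satisfies LSI(1). The function $(w,v)\mapsto\langle v,\psi(w)\rangle$ is 17-Lipschitz on $\{|v|\le2\}$, and $Y$ is its value at $10X$ divided by 200. Extending and clipping, we obtain $f\in\mathcal F$ with $Y=f(X)$.

**A successful learner would predict well.** Suppose that a learner achieves accuracy $10^{-5}$ on all these problems with $n\le e^{d/100}$ examples. Draw a test example with index 0, and consider the event
$$\mathcal E=\{|h(X_0)-Y_0|\ge1/4000\}.$$
For every $\psi$, Markov's inequality gives $\mathbb P(\mathcal E)\le1/3+0.04<0.38$.

Now use $\Psi$ in place of $\psi$ in (13), letting the learner act arbitrarily on invalid samples. Nothing changes when $w_0,\dots,w_n$ are all good. Averaging over $\Psi$, we obtain in this experiment
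$$\mathbb P(\mathcal E)\le0.38+2(n+1)e^{-k/2}=0.38+o(1).\tag{14}$$

**No learner predicts well.** For $i\neq j$, the chi-square lower tail gives $\mathbb P(|w_i-w_j|^2<k)\le e^{-k/16}$. So with probability $1-o(1)$, all these squared distances are at least $k$. Condition on such points.

The matrix $\Sigma_{ij}=e^{-|w_i-w_j|^2/2}$ then satisfies $\|\Sigma-I\|_F\le(n+1)e^{-k/2}\le1/2$. The relative entropy of $(\Psi(w_i))_{i=0}^n$ with respect to independent vectors $g_i\sim\mathcal N(0,I/k)$ is
$$\tfrac k2\big(\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big)\le\tfrac k2\|\Sigma-I\|_F^2=o(1).$$
By Pinsker's inequality, replacing each $\Psi(w_i)$ by $g_i$ changes $\mathbb P(\mathcal E)$ by $o(1)$.

After this replacement, the map $(t_0,g_0)\mapsto(-t_0,-g_0)$ preserves the joint law. It fixes the training set and $X_0$, and it negates $Y_0$. Therefore
$$\mathbb P(\mathcal E)\ge\tfrac12\,\mathbb P\big(|Y_0|\ge\tfrac1{4000}\big)\ge\tfrac12\,\mathbb P\big(|t_0|\ge\tfrac1{10},\ |g_0|^2\ge\tfrac12\big)\ge0.46-o(1).$$
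This contradicts (14) for large $d$. ∎
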